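\documentclass[aps,amssymb,amsmath,prl,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}

\begin{document}
\title{A square-root threshold for noise focusing in stochastic quorum percolation at weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bursts in neuronal cultures start at a few places that are specific to each culture, although the wiring is statistically homogeneous. Stochastic quorum percolation was proposed as a minimal model of this noise focusing. Here we derive the effect from the model. We consider Poisson networks of fixed area with straight, bounded, isotropic axons, dendritic discs of equal radius, and a connection at every overlap. We first let the noise vanish, and then let the mean degree $K$ and the quorum $m$ grow with $\ln K\ll m\ll K$. In this limit we identify the avalanche that ignites the burst and obtain an explicit formula for the distribution of the nucleation site in a given network. The distribution is uniform if $m\ll\sqrt K$, has a log-normal profile if $m/\sqrt K$ has a finite positive limit, and collapses onto one point if $m\gg\sqrt K$. At finite noise, and for general axons, dendrites and connection probabilities, we prove a weaker form of focusing. If the network can sustain activity, spontaneous firing is rare enough, and the quorum exceeds the mean noise by much more than the square root of the density, then removing one suitably chosen small region suppresses almost all ignitions.
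\end{abstract}

\maketitle

Calcium imaging of dissociated neuronal cultures shows that each spontaneous burst is a wave, and that the waves are born in a few zones which differ from one culture to the next~\cite{O13}. Nothing in the preparation singles out these zones. They are attributed to noise focusing, an amplification of small wiring irregularities by the threshold dynamics, for which a coarse-grained description exists~\cite{OC17}. Orlandi and Casademunt introduced stochastic quorum percolation (SQP) to study the mechanism at the level of individual neurons~\cite{OC21}. They solved the model in mean field and showed by simulation that, at low noise, metric networks burst much sooner than randomized networks with the same degrees. The questions that motivated the model remained open: how the noise builds up into a burst, under which conditions it focuses, and where.

Here we answer the three questions in the weak-noise limit, for a class of directed axon--dendrite networks of large degree. Ignition requires a number of neurons of the order of the quorum $m$, chosen from a local pool whose size is of the order of the degree $K$. The pools vary in relative size by $K^{-1/2}$, so the logarithm of the number of choices varies by $m/\sqrt K$. We prove that this ratio decides whether the noise focuses, and we determine the pools exactly. We then bound the bursting time of the randomized network, and prove a zero--one law for lesions in which the same square root appears at finite noise.

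Earlier theory of quorum percolation~\cite{C10} concerns the response to a prescribed stimulus. In that setting a localized stimulus is known to be able to activate a whole spatial network~\cite{TE09,FS23,Z26}. Spontaneous nucleation in quenched disorder has been studied mainly for equilibrium models. Sear described it with independent random barriers~\cite{S04}, and Bodineau, Graham and Wouts proved that rare regions of the dilute Ising model act as catalysts~\cite{BGW13}. Closest to our result is the numerical work of Yao and Jack~\cite{YJ23}, who located preferred sites in the random field Ising model by summing the field over a ball of the critical size. Our formula has a similar form, but it is derived from the dynamics, and the only disorder is in the wiring. On the mathematical side, the square-root scale is familiar from elementary symmetric polynomials of growing order~\cite{EH88}, and a different kind of localization occurs in geometric graphs conditioned to have too many edges~\cite{CH20}. We know of no earlier proof of noise focusing.

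SQP is a Markov chain on the subsets of a finite directed network. At each time step every neuron receives an independent Poisson number $\xi$ of noise shots, with mean $x>0$. A neuron with $k$ active inputs is active at the next step if $k+\xi\ge m$, which happens with probability $p_k=\Pr(\xi\ge m-k)$. Thus $p_k=1$ for $k\ge m$, while for $k<m$
\begin{equation}
p_k=\frac{x^{m-k}}{(m-k)!}\,\bigl(1+O(x)\bigr).
\label{eq:pk}
\end{equation}
The chain starts from the silent state $\emptyset$, and its excursions from that state are called avalanches. The bursting time $\tau$ is the first time at which all $N$ neurons are active. In the avalanche that contains $\tau$, consider the first step with at least $m$ active neurons. The \emph{nucleation site} $X$ is the center of the smallest disc containing their somata, with ties broken by a fixed rule. The \emph{nucleation map} $\nu$ of a network is the limit as $x\to0$ of the law of $X$. This limit exists because the probabilities involved are bounded ratios of entire functions of $x$.

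The networks are a version of those in Refs.~\cite{O13,OC21}, with straight axons, connection probability $\alpha=1$, and a common dendritic radius that we take as the unit of length. The somata $z_u$ form a Poisson process of density $\rho$ on a square torus of side $L$. The axon of $u$ is the segment from $z_u$ to $z_u+\omega_u$. The vectors $\omega_u$ are independent, with a fixed isotropic law whose length is at most $\ell_0$ and has mean $\ell\ge0$. Writing $d(u,y)$ for the distance from a point $y$ to the axon of $u$, we connect $u$ to $u'\ne u$ when $d(u,z_{u'})\le1$. The mean degree is $K=\rho(\pi+2\ell)$. We fix $L\ge20(\ell_0+1)$ and let $\rho\to\infty$. The abbreviation w.h.p.\ means with probability tending to one in this limit.

Let $D(z,t)$ be the closed disc of center $z$ and radius $t$, and let $\lambda$ be the product of area and the axon law, so that the neurons form a Poisson process of intensity $\rho\lambda$. Define
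\begin{equation}
s=1-\frac1e,\qquad v(t)=\pi(1-t)^2+2\ell(1-t),\qquad r=\mathop{\rm argmax}_{0<t<1}\,t^2v(t)^s .
\end{equation}
The maximizer is unique by strict log-concavity. The two pools attached to a point $z$ are
\begin{equation}
\cA_z=\{u:|z_u-z|\le r\},\qquad \cB_z=\{u:d(u,z)\le1-r\},
\label{eq:pools}
\end{equation}
of measures $\pi r^2$ and $v(r)$. With $n(\cdot)$ denoting the number of neurons in a set, put
\begin{equation}
H(z)=\frac{n(\cA_z)}{\rho\pi r^2}+s\,\frac{n(\cB_z)}{\rho v(r)}=\frac1\rho\sum_uf_z(u),
\qquad f_z=\frac{{\bf 1}_{\cA_z}}{\pi r^2}+s\,\frac{{\bf 1}_{\cB_z}}{v(r)} .
\label{eq:H}
\end{equation}
This field counts the somata in one disc and the axons that meet a smaller disc. Finally, let $G$ be the continuous centered Gaussian field on the torus with covariance $(\pi+2\ell)\int f_zf_{z'}\,d\lambda$.

\begin{theorem}\label{th:main}
For these networks, let first $x\to0$ and then $\rho\to\infty$, with $m/\ln K\to\infty$ and $m/K\to0$.

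(i) With probability tending to one, the burst is ignited in two steps. Out of silence, $(s+o(1))m$ neurons fire whose axons pass within $1-r+o(1)$ of $X$. Next, exactly $m$ of their common targets fire, and the convex hull of these somata is within Hausdorff distance $o(1)$ of $D(X,r)$. All neurons are active a bounded number of steps later. There is a number $Z$, depending on the network, such that $Zx^{m^2}\tau$ converges in law to a unit exponential and, w.h.p., $\ln Z=-m^2(\ln m-1-1/e+o(1))$.

(ii) The Prokhorov distance between the nucleation map $\nu$ and the measure
\begin{equation}
\frac{e^{mH(z)}\,dz}{\int e^{mH(y)}\,dy}
\label{eq:map}
\end{equation}
tends to zero in probability.

(iii) Suppose that $m/\sqrt K\to\beta\in[0,\infty]$. If $\beta=0$, then $\nu$ converges to the uniform measure. If $0<\beta<\infty$, it converges in law to $e^{\beta G(z)}dz/\int e^{\beta G}$. If $\beta=\infty$, it converges in law to the point mass at the almost surely unique maximizer of $G$.
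\end{theorem}

In the last case almost all bursts of a given network start at the same point, although $H$ tends uniformly to a constant. The proof has four steps. We reduce the dynamics to a count of subgraphs, solve the geometric problem that governs the count, deduce the shape of a typical subgraph, and compute how the count responds to the disorder.

The first step holds on any finite network without loops. A \emph{seed} is a pair $(B,A)$ of sets of neurons, with $|B|=a<m$ and $|A|=m$, such that every neuron of $B$ connects to every neuron of $A$. Its weight is
\begin{equation}
w_a=(m!)^{-a}\,\bigl((m-a)!\bigr)^{-m}.
\end{equation}
The seed is \emph{viable} if some neuron receives a connection from every neuron of $A$. Let $Z$ be the total weight of the viable seeds. An avalanche \emph{realizes} the seed if it begins $\emptyset\to B\to A$, or $\emptyset\to A$ when $B$ is empty.

\begin{lemma}\label{lem:seed}
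Fix a network with $Z>0$, and let $\sigma$ be the first time at which a viable seed is realized. As $x\to0$, we have $\Pr(\sigma\le\tau)\to1$, the variable $Zx^{m^2}\sigma$ converges in law to a unit exponential, and the probability that this seed is a given viable $(B,A)$ tends to $w_{|B|}/Z$.
\end{lemma}

\begin{proof}
Consider a path from silence with sizes $k_0=0$ and $1\le k_1,\dots,k_{T-1}<m\le k_T$. By eq.~\eqref{eq:pk}, its probability is of order at most $x$ to the power
\[
\sum_{t=1}^Tk_t(m-k_{t-1})=m^2+(k_T-m)(m-k_{T-1})+\sum_{t=1}^{T-2}k_t(m-k_{t+1}),
\]
and a missing connection between successive sets raises the power. The power is therefore at least $m^2+1$ unless the path realizes a seed. In that case the probability is $(w_{|B|}+O(x))x^{m^2}$.

A nonempty state that follows a state of size less than $m$ needs at least one shot. Hence an avalanche stays alive below size $m$ for $m^2+1$ steps with probability $O(x^{m^2+1})$, and only finitely many paths need be considered. After a nonviable seed the next state is silent with probability $1-O(x)$.

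Each visit to silence thus starts an independent trial. The trial realizes a viable seed with probability $(Z+O(x))x^{m^2}$. Apart from an event of probability $O(x^{m^2+1})$, it otherwise returns to silence without bursting, in a bounded time that equals one with probability $1-O(x)$. The three claims follow.
\end{proof}

The second step is geometric. For a compact convex set $C$ and a point $y$ of the plane, let
\begin{equation}
V(C)=\lambda\{u:d(u,y')\le1\text{ for all }y'\in C\},\qquad
I(C,y)=\lambda\{u:z_u\in C,\ d(u,y)\le1\}.
\label{eq:VI}
\end{equation}
If the somata of $A$ have convex hull $C$ and a common target at $y$, these are the sizes of the pools from which $B$ and $A$ are drawn. Long axons favor elongated sets $C$, which parallel axons can cover. The next lemma shows that the disc nevertheless wins for every axon length. We use three classical facts about planar convex bodies~\cite{Sch}. The isoperimetric inequality says that a body of area $\pi t^2$ has mean width at least $2t$. The Brunn--Minkowski inequality says that $|C+C'|^{1/2}\ge|C|^{1/2}+|C'|^{1/2}$, with equality for bodies of positive area only if they are homothetic. The Blaschke--Santal\'o inequality says that a body of area $\pi t^2$, symmetric about the origin and with support function $h$, satisfies $\langle h^{-2}\rangle\le t^{-2}$, where $\langle\cdot\rangle$ is the average over directions.

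\begin{lemma}\label{lem:geo}
We have $I(C,y)V(C)^s\le\pi r^2v(r)^s$, with equality only if $C$ is a disc of radius $r$.
\end{lemma}

\begin{proof}
Let $\Delta=(C-C)/2$ and let $h$ be its support function, so that $2h$ is the width of $C$. Put $W=2\langle(1-h)_+\rangle$ and $C^*=\{z:C\subset D(z,1)\}$. We first show that
\begin{equation}
V(C)\le|C^*|+\ell W .
\label{eq:V}
\end{equation}
Fix an axon vector and take it to be horizontal. The heights of a soma whose axon is within distance one of every point of $C$ lie in an interval of length $2(1-h)_+$, with $h$ evaluated vertically. At each such height, every point of $C$ confines the horizontal coordinate of the soma to an interval. Lengthening the axon from $0$ to $|\omega|$ moves the same end of all these intervals by $|\omega|$, so their intersection grows by at most $|\omega|$. Integration over the height and the isotropic axon law gives eq.~\eqref{eq:V}.

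Suppose that $C$ has diameter at most $2$, and write $|C|=\pi t^2$. Then $0\le W=2-2\langle h\rangle\le2-2t$. Since $C-C^*\subset D(0,1)$, we also have $|C^*|\le\pi(1-t)^2$. Thus $IV^s\le\pi t^2v(t)^s$. Equality in the lemma forces $t=r$, $C-C^*=D(0,1)$ and equality in Brunn--Minkowski, so $C$ is a disc.

Suppose now that the diameter exceeds $2$, so that $C^*$ is empty. With $t_0=2/(2+s)=0.759843\ldots$, it suffices to prove
\begin{equation}
IW^s\le c_0:=\pi t_0^2(2-2t_0)^s=1.140\ldots,
\label{eq:long}
\end{equation}
because then $IV^s\le\ell^sc_0<\pi t_0^2v(t_0)^s$. An axon starting at distance $t$ from $y$ meets $D(y,1)$ with probability at most $J(t)$, where $J(t)=1$ for $t\le1$ and $J(t)=\pi^{-1}\arcsin(1/t)$ for $t>1$. Brunn--Minkowski gives $|C\cap D(y,t)|\le|\Delta\cap D(0,t)|$ for all $t$. Since $J$ is nonincreasing, $I\le\bar I:=\int_\Delta J(|z|)\,dz$. We prove eq.~\eqref{eq:long} for $\bar I$. Let $b=\min h$ and $R=\max h>1$. We may assume $0<b<1$, since otherwise $\bar IW^s=0$, and by continuity that $\Delta$ is a symmetric polygon.

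The length $\Lambda(t)$ of $\Delta\cap\partial D(0,t)$ is nonincreasing on $(1,R)$. Indeed, it is continuous, and for all but finitely many $t$ the intersection consists of arcs whose endpoints lie in the interiors of edges. Take such an arc, with endpoints $P_1,P_2$ and opening $\Theta$. By symmetry $\Theta<\pi$. Let $\phi_i$ be the acute angle between the edge and the radius at $P_i$. The length of the arc has derivative $\Theta-\tan\phi_1-\tan\phi_2$ with respect to $t$. The chord from $P_1$ to $-P_2$ lies in $\Delta$ and makes the angle $\Theta/2$ with the radius, on the side where the edge enters the disc. Hence $\phi_1\ge\Theta/2$, and likewise $\phi_2\ge\Theta/2$, so the derivative is negative. As $0\le J\le1$, the monotonicity of $\Lambda$ implies
\begin{equation}
\bar I\le|\Delta\cap D(0,\hat R)|,\qquad \hat R=1+\int_1^RJ(t)\,dt .
\label{eq:trunc}
\end{equation}
At $R=2$ one has $\hat R=5/6+\pi^{-1}\ln(2+\sqrt3)$ and $\hat R^2=1.5688\ldots$

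If $R\le2$, use the function $g(t)=1-\frac32t_0+\frac12t_0^3t^{-2}$. It is convex and tangent to $1-t$ at $t_0$. It is nonnegative for $t^2\le t_0^3/(3t_0-2)=1.5694\ldots$, so $g(t)\ge(1-t)_+$ on $(0,\hat R]$. Let $\pi t^2$ be the area of $\Delta\cap D(0,\hat R)$ and let $\hat h\le\min(h,\hat R)$ be its support function. Blaschke--Santal\'o gives $W\le2\langle g(\hat h)\rangle\le2g(t)$, and so $\bar IW^s\le\pi t^2(2g(t))^s$. The function $t^{2/s}g(t)$ has a single critical point on $(0,\infty)$, which is its maximum. By tangency this point is $t_0$, the critical point of $t^{2/s}(1-t)$. This proves eq.~\eqref{eq:long}.

If $R\ge2$, note that $h\ge\max(b,R|\cos\theta|)$, with $\theta$ measured from a diameter of $\Delta$. Since $\arcsin t\le\pi t/3$ on $[0,1/2]$,
\[
W\le\frac4\pi\int_b^1\arcsin\frac tR\,dt\le\frac{2(1-b^2)}{3R}.
\]
Also $\Delta$ lies in a strip of half-width $b$, so eq.~\eqref{eq:trunc} and Cauchy--Schwarz give
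\[
\bar I\le4\int_0^b(\hat R^2-t^2)^{1/2}dt\le4b\,(\hat R^2-b^2/3)^{1/2}.
\]
Because $d\hat R/dR\le1/(3R)$ and $\hat R\ge1$, the resulting bound on $\bar IW^s$ has logarithmic derivative in $R$ at most $(1/2-s)/R<0$. We may therefore evaluate it at $R=2$. As $3^s>2$, it is at most $2b(1-b^2)^s(1.57-b^2/3)^{1/2}$. The factor $b(1-b^2)^s$ increases up to $b^2=1/(1+2s)$, where it has its maximum, which is below $0.46$. At $b^2=0.3$ it is below $0.44$. Treating $b^2\ge0.3$ and $b^2\le0.3$ separately, we obtain
\[
\bar IW^s\le\max\bigl(0.92\sqrt{1.47},\,0.88\sqrt{1.57}\bigr)<1.12<c_0 .\qedhere
\]
\end{proof}

The third step transfers this inequality to the random network, under the assumptions of Theorem~\ref{th:main}. Fix $0<\delta<\min(r,1-r)/2$. Call a seed \emph{round} if $\bigl||B|/m-s\bigr|\le\delta$ and the convex hull $C$ of the somata of $A$ is within Hausdorff distance $\delta^2$ of some disc $D(z',r)$. By convexity,
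\begin{equation}
D(z',r-\delta^2)\subset C\subset D(z',r+\delta^2),\qquad d(u,z')\le1-r+\delta^2\quad\text{for all }u\in B,
\label{eq:round}
\end{equation}
and the smallest disc containing $C$ is centered within $2\delta^2$ of $z'$.

\begin{lemma}\label{lem:shape}
W.h.p.\ the following hold. Any $m$ neurons with somata in a disc of radius $r+\delta$ have a common target and, once active, activate the whole network in a bounded number of steps. The viable seeds that are not round have total weight $o(Z)$. Finally, $\ln Z=-m^2(\ln m-1-1/e+o(1))$.
\end{lemma}

\begin{proof}
Tile the torus by squares of a fixed side at most $(1-r)/8$. Since $m=o(\rho)$, w.h.p.\ each square contains more than $2m$ somata. If the somata of $A$ lie in $D(z,r+\delta)$, every neuron outside $A$ in the square containing $z$ is a common target, so more than $m$ neurons of that square fire next. A square with more than $m$ active neurons fully activates itself and its eight neighbors. This proves the first claim.

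In particular, all disjoint $B\subset\cB_0$ and $A\subset\cA_0$ with $|B|=a<m$ and $|A|=m$ form viable seeds. By the law of large numbers, their number is, uniformly in $a$,
\begin{equation}
\frac{\rho^{a+m}}{a!\,m!}\,v(r)^a(\pi r^2)^m\,e^{o(m)} .
\label{eq:count}
\end{equation}
For each $a$ there are thus between $1$ and $N^{2m}=e^{o(m^2)}$ viable seeds. Stirling's formula gives
\[
\ln w_a=-m^2(\ln m-1)-m^2\Bigl(1-\frac am\Bigr)\ln\Bigl(1-\frac am\Bigr)+O(m\ln m).
\]
The function $-(1-t)\ln(1-t)$ has the unique maximum $1/e$, at $t=s$. This gives the asymptotics of $\ln Z$. It also shows that the seeds with $a/m$ outside any fixed neighborhood of $s$ have weight $o(Z)$.

It remains to control the shape. Consider the pairs $(C,y)$ with $y$ on the torus and $C\subset D(y,\ell_0+1)$ nonempty, compact, convex and at distance at least $\delta^2$ from every disc of radius $r$. They form a compact set. Since $L\ge20(\ell_0+1)$, each pair and the axons that concern it lie in a planar patch, so Lemma~\ref{lem:geo} applies with strict inequality. Relax all distance constraints in the two sets of eq.~\eqref{eq:VI} by $\gamma>0$, including the constraint $z_u\in C$. The relaxed sets contain the original sets of all nearby pairs, and their measures decrease to $V$ and $I$ as $\gamma\to0$.

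By compactness there are finitely many pairs of sets $({\cal V}_i,{\cal I}_i)$, independent of $\rho$, with $\lambda({\cal V}_i)^s\lambda({\cal I}_i)<\pi r^2v(r)^s$, such that every viable seed failing the shape condition has $B\subset{\cal V}_i$ and $A\subset{\cal I}_i$ for some $i$. The number of these seeds with $|B|=a$ is at most $\sum_in({\cal V}_i)^an({\cal I}_i)^m/(a!\,m!)$. W.h.p.\ this is smaller than eq.~\eqref{eq:count} by a factor exponential in $m$, uniformly for $a/m$ close enough to $s$. Seeds with the same $a$ have the same weight, so the second claim follows.
\end{proof}

The fourth step is the amplification of the disorder. Define $\cA_z^\pm$ and $\cB_z^\pm$ as in eq.~\eqref{eq:pools}, with radii $r\pm\delta$ and $1-r\pm\delta$. Let $Z_z$ be the total weight of the seeds with $A\subset\cA_z^+$, $B\subset\cB_z^+$ and $\bigl||B|/m-s\bigr|\le\delta$. We need the variations of $\ln Z_z$ on the scale $m/\sqrt K$, far below the error in eq.~\eqref{eq:count}. We obtain them from the effect of deleting a single neuron.

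\begin{lemma}\label{lem:linear}
There are nonrandom numbers $\kappa=\kappa(\rho,\delta)$ and a constant $c>0$ independent of $\delta$ such that, for small $\delta$ and every $z$,
\[
\limsup_{\rho\to\infty}\Pr\Bigl(\bigl|\ln Z_z-mH(z)-\kappa\bigr|>\delta^{1/4}\frac m{\sqrt K}\Bigr)\le c^{-1}e^{-c/\sqrt\delta}.
\]
\end{lemma}

\begin{proof}
The sets $\cA_z^\pm$ and $\cB_z^\pm$ divide the space of positions and axons into at most nine regions of positive measure. Call a configuration regular if the number $n_j$ of neurons in each region is within $\rho^{2/3}$ of its mean. This holds w.h.p., and it implies $Z_z>0$. Call $(\cA_z^+\setminus\cA_z^-)\cup(\cB_z^+\setminus\cB_z^-)$ the rim. Its measure is $O(\delta)$. Below, $\rho$ is large for the given $\delta$, and implied constants do not depend on $\delta$.

Fix a regular configuration, and let $\mu$ be the law of a seed counted in $Z_z$, chosen in proportion to its weight. Every neuron of $\cB_z^+$ connects to every other neuron of $\cA_z^-$. So if $u\in A$ and $u'\in\cA_z^-\setminus(A\cup B)$, replacing $u$ by $u'$ gives another counted seed of the same weight. For fixed $u$ and $u'$ this map is injective, whence
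\[
\mu(u\in A,\ u'\notin A\cup B)\le\mu(u'\in A).
\]
Summing over $u'\in\cA_z^-$, or instead over $u\in\cA_z^+$, gives
\[
\mu(u\in A)\le\frac m{n(\cA_z^-)-2m}\quad\text{for all }u,\qquad
\mu(u'\in A)\ge\frac{m\,\mu(u'\notin A\cup B)}{n(\cA_z^+)}\quad\text{for }u'\in\cA_z^-.
\]
Every neuron of $\cB_z^-$ connects to every other neuron of $\cA_z^+$. The same bounds therefore hold for $B$, with the sets $\cB_z^\pm$ and with $(s\pm\delta)m$ in the numerators. Consequently $\mu(u\in A\cup B)=O(m/\rho)=o(1)$ for every neuron, and outside the rim
\[
\mu(u\in A\cup B)=\frac m\rho\bigl(f_z(u)+O(\delta)\bigr).
\]
Deleting $u$ removes exactly the seeds that contain it, so it multiplies $Z_z$ by $1-\mu(u\in A\cup B)$. It also lowers $mH(z)$ by $mf_z(u)/\rho$. Hence deleting a neuron of region $j$ changes $F=\ln Z_z-mH(z)$ by at most $c_j$, where $c_j=O(m/\rho)$ in the rim and $c_j=O(\delta m/\rho)$ elsewhere. In both cases $n_jc_j^2=O(\delta m^2/K)$.

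Given a regular vector of counts $\vec n$, the neurons are independent, and moving one within region $j$ changes $F$ by at most $2c_j$. Let $\varphi(\vec n)$ be the conditional mean of $F$. The bounded differences inequality~\cite{McD} gives
\[
\Pr\bigl(|F-\varphi(\vec n)|>t\,\big|\,\vec n\bigr)\le2\exp\Bigl(-\frac{t^2}{2\sum_jn_jc_j^2}\Bigr).
\]
Let $\vec n^{\,0}$ be the integer part of the mean of $\vec n$, and put $\kappa=\varphi(\vec n^{\,0})$. By translation invariance $\kappa$ does not depend on $z$. Adding or deleting neurons one at a time, through regular vectors, shows that $|\varphi(\vec n)-\kappa|\le\sum_jc_j|n_j-n_j^0|$. Each $c_j(n_j-n_j^0)$ is asymptotically normal with variance $O(\delta m^2/K)$. Applying both estimates with $t=\delta^{1/4}m/(2\sqrt K)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:seed} and~\ref{lem:shape}, with probability tending to one the first viable seed to be realized is round, and it causes the burst within a bounded time. Since $\delta$ is arbitrary, eq.~\eqref{eq:round} gives (i).

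Let $\Gamma$ be a square grid on the torus with mesh between $\delta^2/2$ and $\delta^2$, and let $\nu_\delta$ be the probability measure on $\Gamma$ proportional to $Z_z$. By eq.~\eqref{eq:round}, a round seed with center $z'$ is counted in $Z_z$ if $|z-z'|\le\delta-\delta^2$, and is not counted if $|z-z'|>\delta+\delta^2$. All round seeds are thus counted the same number of times, up to a factor $1+O(\delta)$. By Lemma~\ref{lem:shape} the other counted seeds are viable and have negligible weight. Hence w.h.p.\ the Prokhorov distance between $\nu$ and $\nu_\delta$ is $O(\delta)$.

Put $G_K=\sqrt K(H-1-s)$. The grid has $O(\delta^{-4})$ points. By Lemma~\ref{lem:linear} and a union bound,
\begin{equation}
\nu_\delta(z)\propto\exp\Bigl[\frac m{\sqrt K}\bigl(G_K(z)+\epsilon_z\bigr)\Bigr],\qquad\max_{z\in\Gamma}|\epsilon_z|\le\delta^{1/4},
\label{eq:grid}
\end{equation}
except with a probability that vanishes as $\rho\to\infty$ and then $\delta\to0$.

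If $|z-z'|\le\delta$, then $\cA_z^-\subset\cA_{z'}\subset\cA_z^+$, and likewise for $\cB$. The bounded family $\{f_z\}$ is therefore covered by $O(\delta^{-2})$ brackets of $L^2(\lambda)$ size $O(\sqrt\delta)$. Families with polynomial bracketing numbers satisfy the uniform central limit theorem, also for Poisson samples (Ref.~\cite{VW}, Secs.~2.5 and~3.5). Thus $G$ has a continuous version, $G_K$ converges to it in law for the uniform norm, and we may couple the networks so that this convergence is almost sure.

Averaged over the axon, $f_z$ is a nonzero radial function about $z$ supported in $D(z,\ell_0+1)$. So $f_z\ne f_{z'}$ in $L^2(\lambda)$, and $G(z)-G(z')$ has positive variance, whenever $z\ne z'$. A continuous Gaussian field on a compact metric space with this property has almost surely a unique maximizer $z^*$ (Ref.~\cite{KP}, Lemma~2.6).

Passing to subsequences, assume that $m/\sqrt K\to\beta\in[0,\infty]$. If $\beta<\infty$, the measure in eq.~\eqref{eq:map} converges to $e^{\beta G}dz/\int e^{\beta G}$. The measure in eq.~\eqref{eq:grid} is a Riemann sum for the same limit, with errors that vanish as $\delta\to0$. If $\beta=\infty$, fix a neighborhood of $z^*$. Outside it, $G$ stays below its maximum by a positive gap. For small $\delta$, both $\delta^{1/4}$ and $\max G-\max_\Gamma G$ are less than a quarter of this gap. Both measures then give the neighborhood a mass tending to one. Letting $\delta\to0$ proves (ii) and (iii).
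\end{proof}

The exponent $m^2$ in the bursting time does not depend on the size of the culture. It relies on complete bipartite subgraphs, which metric correlations supply and randomization destroys. Following Ref.~\cite{OC21}, define the conjugate network as a uniformly random directed graph, without loops or repeated links, with the same in- and out-degrees. Its exponent grows at least in proportion to the area, in line with the separation of bursting times simulated there.

\begin{theorem}\label{th:random}
Under the assumptions of Theorem~\ref{th:main}, there is $c>0$, depending only on $\ell_0$, such that w.h.p.\ the conjugate network satisfies $\Pr(\tau\ge x^{-cL^2m^2})\to1$ as $x\to0$.
\end{theorem}

\begin{proof}
W.h.p.\ all degrees are at most $k=2\rho(\pi+2\ell_0)$ and the number of links is $E\ge\rho^2L^2$. Put $q=8(\pi+2\ell_0)^2/L^2$, so that $2k^2/E\le q\le1/5$. Condition on the presence of a given set of $o(E)$ links. A further link $i\to j$ can be swapped with a link $i'\to j'$ outside that set, producing $i\to j'$ and $i'\to j$, in at least $E-o(E)-2k(k+1)\ge E/2$ admissible ways. Each resulting graph arises in at most $k^2$ ways. So $i\to j$ is present with conditional probability at most $q$.

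Let $n=\lfloor m/(4eq)\rfloor$ and $t=\lceil nm/2\rceil=o(E)$. The probability of at least $t$ links from one given set of $n$ neurons to another is at most $(en^2q/t)^t\le2^{-t}$. There are at most $N^{2n}$ pairs of sets and $m\gg\ln N$, so w.h.p.\ no pair has that many links. A step from at most $n$ active neurons to at least $n$ then needs at least $nm/2$ shots, and has probability $O(x^{nm/2})$. A burst requires such a step, so $\tau\ge x^{-nm/3}$ with probability tending to one.
\end{proof}

We now remove the weak-noise limit and the restrictions on the morphology. Let the somata be a Poisson process of density $\rho$ on a fixed torus, with arbitrary independent, identically distributed marks. Given these, let links be drawn independently, each with a probability that depends on the positions and marks of its two neurons. This includes the networks of Ref.~\cite{OC21} with Poisson somata, random-walk axons, random dendritic radii and any $\alpha$.

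A nonempty set of neurons is \emph{self-sustained} if each member has at least $m$ inputs from the set. For a network $\cN$, let $Q(\cN)$ be the probability that the chain started from silence is never silent again. If a self-sustained set exists, this is the probability of bursting before returning to silence, and $1/Q$ is the mean number of silent steps before the burst. Put $M=m-x$, and divide the torus into a fixed number $j$ of cells, as small as we wish. An avalanche \emph{builds up} in a cell $U$ if, when it first has at least $M/2$ active neurons, at least $M/(2j)$ of them lie in $U$. Let $Q_U$ be the probability that the first avalanche starts at once, builds up in $U$ and never ends. Write $\cN\setminus U$ for the network without the neurons whose somata lie in $U$.

\begin{theorem}\label{th:lesion}
Let $\rho\to\infty$ and let $m$ and $x>0$ vary so that $M/\sqrt\rho\to+\infty$ and $M^2/(m\ln\rho)\to\infty$. Assume that a self-sustained set exists w.h.p. Then for every $\epsilon>0$, w.h.p.\ each cell $U$ satisfies
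\[
Q_U\le\epsilon\,Q(\cN)\qquad\text{or}\qquad Q(\cN\setminus U)\le\epsilon\,Q(\cN),
\]
and at least one cell satisfies the second inequality.
\end{theorem}

A cell in which a noticeable fraction of the bursts build up is thus needed by almost all of them, so two nucleation sites cannot work independently. The conditions on $M$ hold, for example, when $m\gg\sqrt\rho$ and $x$ is any fixed fraction of $m$ smaller than one. The proof uses Chatterjee's method of comparing a random variable with a slightly perturbed copy~\cite{Ch19}.

\begin{proof}
We may assume that a self-sustained set exists and that $m\le N\le2\rho L^2$. While fewer than $M/2$ neurons are active, each neuron fires with probability at most
\[
\eta=\Pr(\xi>x+M/2)\le\min\bigl(x,\,e^{-M^2/(8m)}\bigr),
\]
which is smaller than every power of $1/\rho$. Moreover $p_0\ge(x/(em))^m\ge\eta^{2m}$, and so $Q=Q(\cN)\ge p_0^N\ge\eta^{2mN}$. The probability of staying alive below size $M/2$ for $T$ steps is at most $(N\eta)^T$. It follows that $\sum_UQ_U\ge Q$, and that this probability is $o(Q)$ for $T=\lceil\rho^3\rceil$. Some cell has $Q_U\ge Q/j$, so the last claim follows from the alternative with $\epsilon<1/j$.

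Fix $U$. Consider the paths of at most $T$ steps that start from silence, do not return to it, stop on first reaching size at least $M/2$, and build up in $U$. To each path assign the product of the probabilities $p_k$ of its firings, times the probability of never falling silent from its last state. Let $S(\cN)$ be the sum of these numbers. The omitted factors $1-p_k$ have product between $(1-\eta)^{NT}=1-o(1)$ and $1$. Hence $S(\cN)=Q_U+o(Q)$.

Choose $\theta$ with $1/M\ll\theta\ll\rho^{-1/2}$, and obtain $\cN'$ by deleting each neuron of $U$ independently with probability $\theta$. The paths of $\cN'$ are the paths of $\cN$ that avoid the deleted neurons. Their firing probabilities are unchanged. Their survival probabilities cannot increase, because for fixed noise the dynamics is monotone in the network. Each path uses at least $M/(2j)$ neurons of $U$, so
\begin{equation}
{\rm E}\bigl[S(\cN')\,\big|\,\cN\bigr]\le(1-\theta)^{M/(2j)}S(\cN)=o(1)\,S(\cN).
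\label{eq:thin}
\end{equation}
On the other hand, the laws of $\cN$ and $\cN'$ differ only in the mean of the Poisson number of neurons in $U$. Their total variation distance is therefore $O(\theta\sqrt\rho)=o(1)$.

Let $Y=S(\cN)/Q(\cN\setminus U)$, with $Y=\infty$ if the denominator vanishes, and let $Y'$ be the same quantity for $\cN'$. The two denominators coincide. Markov's inequality with eq.~\eqref{eq:thin}, followed by the total variation bound, gives
\[
\Pr(Y\le2/\epsilon)\le\Pr(Y'<\epsilon/2)+o(1)\le\Pr(Y<\epsilon/2)+o(1).
\]
So w.h.p.\ $Y\notin[\epsilon/2,2/\epsilon]$. If both inequalities of the theorem failed, we would have $\epsilon Q/2\le S(\cN)\le2Q$ and $\epsilon Q<Q(\cN\setminus U)\le Q$, which puts $Y$ in that interval. A union bound over the $j$ cells completes the proof.
\end{proof}

The square root in Theorem~\ref{th:lesion} cannot be lowered. Take the networks of Theorem~\ref{th:main} with $\ln K\ll m\ll\sqrt K$, cells of diameter at most one, and $x$ small enough. The proof of Lemma~\ref{lem:seed} gives $Q(\cN)\le(Z+O(x))x^{m^2}$. The nucleation map is asymptotically uniform, so the round seeds centered farther than $\ell_0+2$ from any given cell carry more than $9/10$ of the weight $Z$. Each of them activates a self-sustained square without using that cell. Hence w.h.p.\ no cell can halve $Q$ by its removal.

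The two results on focusing differ in strength. The formula in eq.~\eqref{eq:map}, the constant $1-1/e$ and the uniform phase are proved only for $x\to0$, $\alpha=1$ and the morphology of Theorem~\ref{th:main}. Theorem~\ref{th:lesion} has none of these restrictions, but it leaves open the possibility that several distant cells are all indispensable. We have not proved that the law of the nucleation site is a point mass at finite noise. The simulations of Ref.~\cite{OC21} have $m=15$ and $K=185$, so that $m/\sqrt K\approx1.1$. They are far from our limits, but this value points to the intermediate regime, in which the map is uneven without collapsing, as it is in experiments~\cite{O13}. Equation~\eqref{eq:map} has no adjustable parameter and can be tested on a reconstructed network by counting somata and axons.

Lemma~\ref{lem:seed} and Theorem~\ref{th:lesion} use no neuronal morphology, so they also apply to rumors or infections that follow the same noisy quorum rule. Under the hypotheses of that theorem, a statistically homogeneous population contains a small region whose removal prevents almost all spontaneous outbreaks.

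\end{document}
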